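\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\BN}{\mathcal{B}_{\mathcal{N}}}
\newcommand{\BW}{\mathcal{B}_{\mathbb{W}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\VN}{\mathcal{V}_{\mathcal{N}}}
\newcommand{\IX}{\mathbf{I}_{\mathcal{X}}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bc}{\mathbf{c}}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{frontmatter}

\title{Representer Theorems for Deep Learning: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the data-dependent representer theorem of Wang, Xu and Yan for their hypothesis space of deep neural networks. For $m$ samples with values in $\R^t$, the theorem provides a minimum norm interpolant that is a sum of $tm$ kernel terms, with parameters at which a dual solution attains its norm. The proof fits the data by least squares over sums of this length with a bound on the coefficients. One further term can always be absorbed into such a sum, and this forces the residual to vanish. Existence, sparsity and strong duality follow together, from compactness and linear dependence in Euclidean space. The result for regularized learning and the weak* density of finite sums of networks are short consequences.
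\end{abstract}

\end{frontmatter}

\section{Introduction}

Deep neural networks (DNNs) of a fixed architecture do not in general form a vector space, which is an obstacle to studying them by kernel methods. Wang, Xu and Yan \cite{WXY} placed them in a reproducing kernel Banach space (RKBS) whose kernel is the network multiplied by a weight. Their main result is a representer theorem in this space, stated for minimum norm interpolation (MNI) in \cite[Theorem 16]{WXY} and for regularized learning in \cite[Theorem 18]{WXY}. Given $m$ samples with values in $\R^t$, some solution is a sum of $tm$ kernel terms. Moreover, a solution of a finite-dimensional dual problem determines the signs of the terms, their total weight, and a set containing their parameters.

The proof in \cite{WXY} moves the problem to a space of measures. There it obtains a minimizer from \cite[Proposition 1]{WX} and an extreme minimizer from the Krein--Milman theorem. It then applies three results of \cite{WXYsparse}: an abstract representer theorem, a duality theorem, and a description of the extreme points of a subdifferential (Propositions 7 and 37 and Lemma 26). Finally, it transfers the minimizer back.

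We replace this chain by one least squares problem. We fix the number of terms at its final value, bound the $\ell_1$ norm of the coefficients by the dual optimal value, and choose the sum nearest to the data. A sum with one more term can be shortened without raising this norm, so the chosen sum can be moved toward any kernel term. The resulting first-order inequality says that the residual is zero. The argument quotes no theorem of convex or functional analysis. It also dispenses with the linear independence assumed in \cite{WXY}.

Sparse solutions of such problems have a long history. Zuhovickii \cite{Zuh} showed that $n$ point masses suffice to minimize the total variation under $n$ moment constraints; see the account in \cite{Boyer}. The statement of our Lemma \ref{lemma: main} is this classical fact, known in approximation theory as the canonical representation of a functional \cite{RS,Singer}. Fisher and Jerome \cite{FJ} described the extreme solutions. Boyer et al.\ \cite{Boyer} and Bredies and Carioni \cite{BC} treated general convex regularizers, and Bartolucci et al.\ \cite{Bart} applied that theory to shallow networks. Rosset et al.\ \cite{Rosset} obtained $n+1$ terms from Carath\'eodory's theorem. Flinth and Weiss \cite{FW} obtained $n$ terms by discretization and located them by convex duality. Recent work on networks continues to invoke the result for measures \cite{OP} or the Banach--Alaoglu and Krein--Milman theorems \cite{NN}. The shortest earlier arguments known to us combine Carath\'eodory's theorem with a separation theorem, and we compare our proof with them in Section \ref{section: conclusion}.

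The two devices we use are also old. Removing a term along a linear dependence is the reduction to a basic solution in linear programming, and it underlies Carath\'eodory's theorem. The inequality at a nearest point is the usual means of separating convex sets in Euclidean space. Nearest points are combined with the exchange of a vertex in Wolfe's algorithm \cite{Wolfe} and in B\'ar\'any's proof of the colorful Carath\'eodory theorem \cite{Barany}. A spare neuron certifies global optimality in the work of Haeffele and Vidal \cite{HV}. Our contribution is the arrangement, in which one use of each device yields the whole data-dependent theorem.

The paper has six sections and an appendix. Section \ref{section: learning} fixes the notation, and Section \ref{section: lemma} proves the lemma. Section \ref{section: space} recovers the RKBS structure of the hypothesis space. Section \ref{section: representer}, which does not depend on Section \ref{section: space}, proves the representer theorems. Section \ref{section: conclusion} explains what has been simplified. The appendix covers the companion results of \cite{WXY} on extreme points.

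\section{Learning with Deep Neural Networks}\label{section: learning}

In this section we recall the setting of \cite{WXY} and record three immediate consequences of the definitions.

Let $\N_n:=\{1,\dots,n\}$. Fix a depth $D$, widths $m_0=s,m_1,\dots,m_D=t$, and a continuous activation function $\sigma$, applied componentwise. The parameter $\theta=\{\mathbf{W}_j,\mathbf{b}_j\}_{j=1}^D$, with $\mathbf{W}_j\in\R^{m_j\times m_{j-1}}$ and $\mathbf{b}_j\in\R^{m_j}$, ranges over a Euclidean space $\Theta$. The DNN $\mathcal{N}:=\mathcal{N}^D:\R^s\times\Theta\to\R^t$ is given by
\[
\mathcal{N}^1(x,\theta):=\mathbf{W}_1x+\mathbf{b}_1,\qquad
\mathcal{N}^{j+1}(x,\theta):=\mathbf{W}_{j+1}\sigma(\mathcal{N}^j(x,\theta))+\mathbf{b}_{j+1}.
\]
Let $\rho:\Theta\to(0,\infty)$ be continuous and put $\K(x,\theta):=\mathcal{N}(x,\theta)\rho(\theta)$. As in \cite{WXY}, the standing assumption is that every component $\K_k(x,\cdot)$, $x\in\R^s$, $k\in\N_t$, lies in $C_0(\Theta)$, the space of continuous functions vanishing at infinity with the supremum norm.

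The hypothesis space $\BN$ consists of the functions
\[
f_\mu:=\int_\Theta\K(\cdot,\theta)\,d\mu(\theta),
\qquad\text{with}\qquad
\|f\|:=\inf\{\|\mu\|_{\mathrm{TV}}:f_\mu=f\},
\]
where $\mu$ runs over the finite signed Radon measures on $\Theta$. Taking finite combinations of point masses, we see that $\BN$ contains $\BW:=\operatorname{span}\{\mathcal{N}(\cdot,\theta):\theta\in\Theta\}$ and that
\begin{equation}\label{upper}
\Big\|\sum_{\ell}\beta_\ell\K(\cdot,\theta_\ell)\Big\|\le\|\beta\|_1:=\sum_\ell|\beta_\ell|.
\end{equation}

Let $\mathcal{S}$ be the closed span in $C_0(\Theta)$ of all the functions $\K_k(x,\cdot)$. For $g\in\mathcal{S}$ put $\langle f_\mu,g\rangle:=\int_\Theta g\,d\mu$. Then
\begin{equation}\label{reproduce}
\langle f,\K_k(x,\cdot)\rangle=f_k(x),\qquad
\langle\K(\cdot,\theta),g\rangle=g(\theta).
\end{equation}
By the first identity, linearity and uniform approximation, $\langle f,g\rangle$ does not depend on the measure representing $f$. Taking the infimum over these measures gives
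\begin{equation}\label{lower}
|\langle f,g\rangle|\le\|f\|\,\|g\|_\infty,\qquad f\in\BN,\ g\in\mathcal{S}.
\end{equation}

We now state the two learning models. Let $x_1,\dots,x_m\in\R^s$ and $\bY\in\R^{t\times m}$ be given, and write $\IX(f):=[f_k(x_j):k\in\N_t,\,j\in\N_m]$. The MNI problem is
\begin{equation}\label{MNI}
\inf\{\|f\|:f\in\BN,\ \IX(f)=\bY\}.
\end{equation}
For a loss function $\mathcal{Q}:\R^{t\times m}\to[0,\infty)$ and $\lambda>0$, the regularization problem is
\begin{equation}\label{REG}
\inf\{\mathcal{Q}(\IX(f)-\bY)+\lambda\|f\|:f\in\BN\}.
\end{equation}

\section{Representation by Point Evaluations}\label{section: lemma}

This section contains the one lemma that we need. A dot denotes the Euclidean inner product of vectors or matrices, and $|\cdot|$ the Euclidean norm.

\begin{lemma}\label{lemma: main}
Suppose that $\mathcal{V}$ is spanned by $g_1,\dots,g_n\in C_0(\Theta)$, that $C\ge0$, and that $L$ is a linear functional on $\mathcal{V}$ with $|L(g)|\le C\|g\|_\infty$ for all $g\in\mathcal{V}$. Then there exist $\theta_1,\dots,\theta_n\in\Theta$ and $\beta\in\R^n$ with $\|\beta\|_1\le C$ such that
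\[
L(g)=\sum_{\ell\in\N_n}\beta_\ell\,g(\theta_\ell),\quad\text{for all } g\in\mathcal{V}.
\]
\end{lemma}

\begin{proof}
Put $\phi:=(g_1,\dots,g_n)$ and $y:=(L(g_1),\dots,L(g_n))$. We must show that $y$ belongs to
\[
P:=\Big\{\sum_{\ell\in\N_n}\beta_\ell\phi(\theta_\ell):\ \theta_\ell\in\Theta,\ \|\beta\|_1\le C\Big\}\subset\R^n.
\]

We first observe that $P$ also contains every such sum with $n+1$ terms. Indeed, choose $d\in\R^{n+1}\setminus\{0\}$ with $\sum_\ell d_\ell\phi(\theta_\ell)=0$, so that replacing $\beta$ by $\beta+\tau d$ leaves the sum unchanged. The function $\tau\mapsto\|\beta+\tau d\|_1$ is piecewise linear and tends to infinity with $|\tau|$. It therefore attains its minimum at a breakpoint, and there one of the coefficients is zero.

Since $\phi$ is continuous and vanishes at infinity, $\phi(\Theta)\cup\{0\}$ is compact. Hence so is $P$, which is the image of $\{\|\beta\|_1\le C\}\times(\phi(\Theta)\cup\{0\})^n$ under $(\beta,v)\mapsto\sum_\ell\beta_\ell v_\ell$. Let $z$ be a point of $P$ nearest to $y$, and put $r:=y-z$. For $a=\pm C\phi(\theta)$ and $0<\varepsilon\le1$, the observation shows that $(1-\varepsilon)z+\varepsilon a\in P$, so $|r|^2\le|r-\varepsilon(a-z)|^2$. Expanding, dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $r\cdot a\le r\cdot z$. As $\theta$ and the sign are arbitrary,
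\[
r\cdot y=L(r\cdot\phi)\le C\|r\cdot\phi\|_\infty\le r\cdot z.
\]
Thus $|r|^2=r\cdot(y-z)\le0$, and $y=z\in P$.
\end{proof}

\section{Hypothesis Space}\label{section: space}

In this section we recover the structure of $\BN$, that is, Proposition 5 and Theorems 6, 9 and 10 of \cite{WXY}. A reader interested only in the representer theorems may go directly to Section \ref{section: representer}.

A Banach space of $\R^t$-valued functions is a vector-valued RKBS if all the functionals $\delta_{x,k}:f\mapsto f_k(x)$ are continuous. Their closed span is the $\delta$-dual space. Once that space is identified isometrically with a space of functions, the reproducing kernel is the function whose sections represent the $\delta_{x,k}$. We use the Hahn--Banach and Riesz representation theorems \cite{Conway} in the following combined form: a bounded functional $L$ on a subspace of $C_0(\Theta)$ is integration against a finite signed Radon measure of total variation $\|L\|$.

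\begin{theorem}\label{theorem: space}
The space $\BN$ has the following properties.

(i) The map $f\mapsto\langle f,\cdot\rangle$ is an isometric isomorphism of $\BN$ onto $\mathcal{S}^*$, and the infimum defining $\|f\|$ is attained.

(ii) $\BN$ is a vector-valued RKBS with $\delta$-dual space $\mathcal{S}$ and reproducing kernel $\K$.

(iii) $\BW$ is weakly* dense in $\BN$.
\end{theorem}

\begin{proof}
The map in (i) is linear, and it is injective by \eqref{reproduce}. Given $L\in\mathcal{S}^*$, take a measure $\mu$ as above. Then $\langle f_\mu,\cdot\rangle=L$, and \eqref{lower} gives $\|L\|\le\|f_\mu\|\le\|\mu\|_{\mathrm{TV}}=\|L\|$. This proves (i), and in particular the completeness of $\BN$.

By \eqref{reproduce}, the canonical isometry $\mathcal{S}\to\mathcal{S}^{**}=\BN^*$ sends $\K_k(x,\cdot)$, and no other element, to $\delta_{x,k}$. These functionals are therefore continuous, and the isometry maps $\mathcal{S}$ onto their closed span. This proves (ii).

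Finally, let $f\in\BN$ and $g_1,\dots,g_n\in\mathcal{S}$. Lemma \ref{lemma: main} with $L:=\langle f,\cdot\rangle$ and $C:=\|f\|$ gives $h:=\sum_\ell\beta_\ell\K(\cdot,\theta_\ell)\in\BW$ with $\langle h,g_i\rangle=\langle f,g_i\rangle$ for all $i\in\N_n$. Hence every weak* neighborhood of $f$ meets $\BW$.
\end{proof}

\section{Representer Theorems for Learning Solutions}\label{section: representer}

In this section we deduce the representer theorems from Lemma \ref{lemma: main}, first for the MNI problem and then for the regularization problem.

We begin with the dual problem of \cite{WXY}. For $\bc\in\R^{t\times m}$ let
\[
g_{\bc}:=\sum_{k\in\N_t}\sum_{j\in\N_m}c_{kj}\K_k(x_j,\cdot).
\]
These functions form a space $\VN$ of dimension $n\le tm$, and \eqref{reproduce} gives
\begin{equation}\label{adjoint}
\bc\cdot\IX(f)=\langle f,g_{\bc}\rangle,\qquad f\in\BN.
\end{equation}
The dual problem is
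\begin{equation}\label{dual}
C^*=C^*(\bY):=\sup\{\bc\cdot\bY:\|g_{\bc}\|_\infty=1\}.
\end{equation}
For $g\in C_0(\Theta)$ we write $\Theta(g):=\{\theta\in\Theta:|g(\theta)|=\|g\|_\infty\}$.

Let $E:=\IX(\BN)$ be the space of data that can be interpolated. In \cite{WXY} the $tm$ functions $\K_k(x_j,\cdot)$ are assumed to be linearly independent, and in that case $E=\R^{t\times m}$. Indeed, if $\bc$ is orthogonal to $E$, then $g_{\bc}(\theta)=\bc\cdot\IX(\K(\cdot,\theta))=0$ for all $\theta$, so $\bc=\mathbf{0}$. We assume only that $\bY\in E$.

\begin{theorem}\label{theorem: MNI}
Suppose that $\bY\in E\setminus\{\mathbf{0}\}$. Then the dual problem \eqref{dual} has a solution, and $C^*$ is the optimal value of the MNI problem \eqref{MNI}. Let $\hat{\bc}$ be any solution of \eqref{dual} and put $\hat g:=C^*g_{\hat{\bc}}$. Then \eqref{MNI} has a solution
\begin{equation}\label{expansion}
\hat f(x)=\sum_{\ell\in\N_{tm}}\gamma_\ell\sign(\hat g(\theta_\ell))\,\K(x,\theta_\ell),\qquad x\in\R^s,
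\end{equation}
where $\theta_\ell\in\Theta(\hat g)$, $\gamma_\ell\ge0$ and $\sum_\ell\gamma_\ell=\|\hat g\|_\infty$. At most $n=\dim\VN$ of the $\gamma_\ell$ are nonzero.
\end{theorem}

\begin{proof}
By \eqref{adjoint}, all interpolants $f$ induce the same nonzero functional $L:=\langle f,\cdot\rangle$ on $\VN$, namely $L(g_{\bc})=\bc\cdot\bY$. Its norm is $C^*$, so $C^*>0$, and the supremum in \eqref{dual} is attained because $\VN$ has finite dimension. By \eqref{lower}, every interpolant has norm at least $C^*$.

Apply Lemma \ref{lemma: main} to $L$, with a basis of $\VN$ and $C:=C^*$, and put $\hat f:=\sum_{\ell\in\N_n}\beta_\ell\K(\cdot,\theta_\ell)$. Taking $g=\K_k(x_j,\cdot)$ in the lemma shows that $\IX(\hat f)=\bY$. By \eqref{upper}, $\|\hat f\|\le\|\beta\|_1\le C^*$. Hence $\hat f$ solves \eqref{MNI}, and the optimal value is $C^*$.

It remains to locate the parameters. Since $\|g_{\hat{\bc}}\|_\infty=1$,
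\[
C^*=L(g_{\hat{\bc}})=\sum_{\ell\in\N_n}\beta_\ell\,g_{\hat{\bc}}(\theta_\ell)\le\sum_{\ell\in\N_n}|\beta_\ell|\le C^*.
\]
Thus the numbers $\gamma_\ell:=|\beta_\ell|$ add up to $C^*=\|\hat g\|_\infty$, and $g_{\hat{\bc}}(\theta_\ell)=\sign\beta_\ell$ whenever $\beta_\ell\ne0$. For these $\ell$ we have $\theta_\ell\in\Theta(\hat g)$ and $\beta_\ell=\gamma_\ell\sign(\hat g(\theta_\ell))$. To write exactly $tm$ terms, discard the others and repeat one of the remaining parameters with coefficient zero.
\end{proof}

Theorem \ref{theorem: MNI} contains \cite[Theorem 16]{WXY}. We turn to the regularization problem, using the standard reduction to interpolation (see, for example, \cite{WX,FW}). For $\bZ\in E$, let $\mathbb{S}_{\bZ}$ be the solution set of \eqref{MNI} with data $\bZ$. Note that $\mathbb{S}_{\mathbf{0}}=\{0\}$.

\begin{theorem}\label{theorem: REG}
Suppose that $\bY\in\R^{t\times m}$, $\lambda>0$, and $\mathcal{Q}$ is lower semi-continuous. Then the set $\mathcal{D}:=\{\IX(f):f\text{ solves }\eqref{REG}\}$ is nonempty, and the solution set of \eqref{REG} is $\bigcup_{\bZ\in\mathcal{D}}\mathbb{S}_{\bZ}$. If $\mathcal{D}\ne\{\mathbf{0}\}$, then \eqref{REG} has a solution of the form \eqref{expansion} for some $\hat g\in\VN$, with $\theta_\ell$ and $\gamma_\ell$ as in Theorem \ref{theorem: MNI}.
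\end{theorem}

\begin{proof}
By Theorem \ref{theorem: MNI}, $C^*(\bZ)=\min\{\|f\|:\IX(f)=\bZ\}$ for $\bZ\in E$, the case $\bZ=\mathbf{0}$ being trivial. In particular, $C^*(\cdot)$ is a norm on $E$. Among the functions with $\IX(f)=\bZ$, the objective in \eqref{REG} has the minimum
\[
J(\bZ):=\mathcal{Q}(\bZ-\bY)+\lambda C^*(\bZ),
\]
attained exactly on $\mathbb{S}_{\bZ}$. The function $J$ is lower semi-continuous and coercive on the finite-dimensional space $E$, so it has minimizers. They form the set $\mathcal{D}$, and the first assertion follows. For the second, apply Theorem \ref{theorem: MNI} to any nonzero $\bZ\in\mathcal{D}$.
\end{proof}

Theorem \ref{theorem: REG} contains \cite[Proposition 11 and Theorem 18]{WXY}.

\section{Concluding Remarks}\label{section: conclusion}

The proof of the representer theorem consists of relations \eqref{upper}--\eqref{lower}, Lemma \ref{lemma: main}, and the equality case of the triangle inequality. We close by comparing it with the earlier arguments.

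\begin{description}
\item[1. Proofs in the Space of Measures.]
The proof in \cite{WXY} needs weak* compactness for existence, the theory of extreme points for sparsity, and a separate duality theorem for the dependence on the data. Here existence, sparsity and equality of the optimal values are the single statement $y\in P$. Measures enter only through the definition of $\BN$, and the pre-dual space is not needed.

\item[2. Proofs by Convex Hulls.]
The classical finite-dimensional route has four steps. It applies Carath\'eodory's theorem to show that the convex hull of $\pm\phi(\Theta)$ is compact. It places $y/C^*$ in the hull by a separation theorem, which gives $n+1$ terms. It passes to a supporting hyperplane. It then applies Carath\'eodory's theorem again to reach $n$ terms. A variant works on $\Theta(\hat g)$ from the start. This saves the second reduction, but needs a perturbation estimate on and off a neighborhood of that set (Kolmogorov's criterion) in addition to both theorems. Our proof is a relative of these, and the saving is smaller than in Item 1. Because the coefficients are signed and their $\ell_1$ norm is only bounded, a linear dependence replaces an affine one and gives $n$ terms at once. The hull, the second reduction and the perturbation estimate disappear, and the two remaining steps are proved in full in Section \ref{section: lemma}.

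\item[3. Strength of the Conclusion.]
Linear independence is replaced by the necessary condition that the data can be interpolated. The weights $\gamma_\ell$ are nonnegative, at most $\dim\VN$ of them are nonzero, and the same $\hat f$ serves for every dual solution.
\end{description}

\appendix
\section{Extreme Points of the Solution Sets}

For completeness, this appendix derives the companion results \cite[Theorems 13 and 17]{WXY}. Nothing above depends on it, and we claim no new method here. The first half of the proof is the face argument of Dubins and Klee \cite{Dubins,Klee}, as used in \cite{Boyer}. The second half adapts the usual identification of the extreme points of the unit ball of measures; see \cite{BC}.

We use the Minkowski--Carath\'eodory theorem \cite{Rock}: each point of a compact convex set of dimension $d$ is a convex combination of at most $d+1$ of its extreme points. In the notation of Theorem \ref{theorem: MNI}, the subdifferential of the norm of $\mathcal{S}$ at $\hat g$ is
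\[
F:=\partial\|\cdot\|_\infty(\hat g)=\{h\in\BN:\|h\|\le1,\ \langle h,g_{\hat{\bc}}\rangle=1\}.
\]

\begin{theorem}\label{theorem: extreme}
Under the hypotheses of Theorem \ref{theorem: MNI}, every extreme point $\hat f$ of $\mathbb{S}_{\bY}$ can be written as $\sum_{\ell\in\N_{tm}}\gamma_\ell h_\ell$, where $\gamma_\ell\ge0$, $\sum_\ell\gamma_\ell=\|\hat g\|_\infty$, and the $h_\ell$ are extreme points of $F$. Every extreme point of $F$ equals $\sign(\hat g(\theta))\K(\cdot,\theta)$ for some $\theta\in\Theta(\hat g)$. In particular, $\hat f$ has the form \eqref{expansion}.
\end{theorem}

\begin{proof}
Put $p:=\hat f/C^*\in F$. Since $F$ is convex,
\[
U:=\{u\in\BN:p\pm\varepsilon u\in F\text{ for some }\varepsilon>0\}
\]
is a vector space. If $u\in U$ and $\IX(u)=\mathbf{0}$, then $C^*(p\pm\varepsilon u)\in\mathbb{S}_{\bY}$, so $u=0$ by extremality. By \eqref{adjoint}, $\IX$ thus maps $U$ injectively into the hyperplane orthogonal to $\hat{\bc}$. Hence $G:=F\cap(p+U)$ is a closed, bounded, convex set of dimension at most $tm-1$. Write $p=\sum_\ell\alpha_\ell h_\ell$ as a convex combination, with positive weights, of at most $tm$ extreme points of $G$. If $h_\ell\pm u\in F$, then $p\pm\alpha_\ell u\in F$, so $u\in U$. Then $h_\ell\pm u\in G$, and so $u=0$. Each $h_\ell$ is therefore extreme in $F$. We take $\gamma_\ell:=C^*\alpha_\ell$ and add zero terms if necessary.

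Now let $h$ be extreme in $F$. By Theorem \ref{theorem: space}(i), $h=f_\mu$ with $\|\mu\|_{\mathrm{TV}}=1$. From $\int g_{\hat{\bc}}\,d\mu=1=\|g_{\hat{\bc}}\|_\infty$ we get $d\mu=g_{\hat{\bc}}\,d|\mu|$, and $|g_{\hat{\bc}}|=1$ on the support of $|\mu|$. For every Borel set $A$ with $|\mu|(A)>0$, the average
\[
h_A:=\frac{1}{|\mu|(A)}\int_A g_{\hat{\bc}}(\theta)\K(\cdot,\theta)\,d|\mu|(\theta)
\]
thus lies in $F$. Either $|\mu|(A)=1$, or $h$ is a convex combination of $h_A$ and $h_{\Theta\setminus A}$ with positive weights. In both cases $h=h_A$. Let $A$ run through balls shrinking to a point $\theta$ of the support. By continuity, $h(x)=g_{\hat{\bc}}(\theta)\K(x,\theta)$ for every $x\in\R^s$, as required.
\end{proof}

Finally, consider the regularization problem. By Theorem \ref{theorem: REG}, a nonzero extreme point of its solution set lies in a subset $\mathbb{S}_{\bZ}$ with $\bZ\ne\mathbf{0}$. It is extreme in that subset, so Theorem \ref{theorem: extreme} applies. This gives Item 2 of \cite[Theorem 17]{WXY}. For Item 1, take a nonzero $\bZ\in\mathcal{D}$. The set $\mathbb{S}_{\bZ}$ is a nonempty, bounded, convex and weakly* closed subset of $\mathcal{S}^*$. Every such set has an extreme point, by the Banach--Alaoglu and Krein--Milman theorems \cite{Conway}, and Theorem \ref{theorem: extreme} applies to that point.

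\end{document}
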